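\documentclass{amsart}
\usepackage{amsmath,amsfonts}
\usepackage{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}

\begin{document}
\title{A Vertex-By-Vertex Approach To The Exchange Value Of A Transport System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Xia and Xu stated two theorems on the positivity of the exchange value of a
transport system. One rests on a formula for the dimension of the polytope of
compatible plans, and the other on a comparison of prices. We give a short
proof of the dimension formula by writing a plan as one table with prescribed
margins at each vertex, and we prove the price theorem in full. The first
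theorem is false as stated. We give a counterexample and replace the theorem by
a necessary and sufficient condition, valid under the same hypotheses.
\end{abstract}

\maketitle

\section{Introduction}

Goods that travel together can be redirected without changing the load on any
road. Shared roads are typical of ramified optimal transportation (e.g.
\cite{gilbert}, \cite{xia}, \cite{book}), where one transport path may be
compatible with many transport plans (see also \cite{XS}). Xia and Xu \cite{XX}
measured what consumers can gain from this freedom by the \textit{exchange
value} $\mathcal{V}(G)$ of a transport path $G$. For $k$ goods, $\ell$
consumers and an initial plan $\bar q$, their central computation is that the
polytope $K$ of plans compatible with $G$ satisfies
\begin{equation}
\dim K=N(G)+\chi(G)-(k+\ell) \label{dim}
\end{equation}
(\cite[Proposition 3.2]{XX}). They state two theorems. The conditions (H) and
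(D) on the utility functions are recalled in Section 2.

\begin{itemize}
\item[(A)] (\cite[Theorem 3.1]{XX}) Assume (H). If $k+\ell<N(G)+\chi(G)$ and
$\bar q$ lies in the relative interior of $K$, then $\mathcal{V}(G)>0$.

\item[(B)] (\cite[Theorem 3.2]{XX}) Assume (D), and let all $\bar q_{ij}$ be
positive. If for some $i_1\neq i_2$ and $j_1\neq j_2$ the routes $g_{i_1j_2}$
and $g_{i_2j_1}$ share a vertex, and the prices satisfy
$p_{i_2j_1}>p_{i_1j_1}$ and $p_{i_1j_2}>p_{i_2j_2}$, then $\mathcal{V}(G)>0$.
\end{itemize}

In this article, we prove (\ref{dim}) and (B) at full strength. We cannot do
the same for (A), because it is false. To see this, take two goods and two
consumers, each with utility $u(t)=\sqrt{t_1}+\sqrt{t_2}$, prices $(1,1)$ and
wealth $1/2$. Condition (H) holds, since $u^2=t_1+t_2+2\sqrt{t_1t_2}$, and each
consumer orders $(1/4,1/4)$. Let $G$ join both sources to one hub, and the hub
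to both consumers. Then $N(G)+\chi(G)=4+1>k+\ell$, and $\bar q$ is the midpoint
of the segment
\begin{equation*}
K=\left\{
\begin{pmatrix} 1/4+\tau & 1/4-\tau\\ 1/4-\tau & 1/4+\tau\end{pmatrix}
: |\tau|\leq 1/4\right\}.
\end{equation*}
For $\tau\neq 0$ each consumer gets
$\sqrt{1/4+\tau}+\sqrt{1/4-\tau}<1=u(1/4,1/4)$. Every change of plan therefore
harms both, and $\mathcal{V}(G)=0$. The faulty step is
\cite[Corollary 3.1(2)]{XX}: a convex set through a relative interior point of
$K$ need not meet $K$ anywhere else. Under the hypotheses of (A), we determine
exactly when its conclusion holds (Proposition \ref{criterion}). If (D) holds
as well, the stronger inequality $k+2\ell\leq N(G)+\chi(G)$ gives
$\mathcal{V}(G)>0$ for an open dense set of prices (Theorem \ref{corrected}).

Most of the work in \cite{XX} goes into (\ref{dim}). One inequality comes from
counting equations, and the other from a rank estimate for block matrices,
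proved by induction on the number of sources. A second induction treats
disjoint routes. The rank in question has also been computed for neural
networks (e.g. \cite[Theorem 4]{NTSS}). Stock and Gribonval \cite{SG} identify
the kernel with functions on the interior vertices, which is the shortest
argument we know, and Verbockhaven \cite{V} uses induction on these vertices.
However, a rank only bounds $\dim K$ from above. Equality needs a further
argument for the constraints $q_{ij}\geq 0$, which is missing from \cite{XX}.

Our proof does not use this matrix. It needs only the classical observation
that an $r\times s$ table with given margins has $(r-1)(s-1)$ free entries. One
pass through the vertices gives both inequalities in (\ref{dim}), handles the
sign constraints and identifies the interior of $K$. It also writes $\dim K$ as
a sum of nonnegative local terms, which makes the second induction unnecessary.
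Splitting a flow one vertex at a time is a familiar device for subdividing flow
polytopes (see \cite{MM}, following Postnikov and Stanley). For (B), the swap
of two goods and the use of a first order condition are taken from \cite{XX},
and we only shorten the details. No result of the cited works is assumed.

Section 2 sets up the model. Section 3 treats transport structures, preferences
and prices in turn. Results of \cite{XX} are quoted from its arXiv version. The
main notations are:

\begin{itemize}
\item $q_j$: the $j$th column of a $k\times\ell$ matrix $q$, and likewise $p_j$
and $h_j$.
\item $g_{ij}$: the route from source $x_i$ to consumer $y_j$.
\item $N(G)$: the number of pairs $(i,j)$ for which this route exists.
\item $\chi(G)$: the Euler characteristic $|V(G)|-|E(G)|$.
\item $K$: the polytope of compatible plans, see (\ref{compatible}).
\item $L$: the space of exchanges, see Definition \ref{exchange}.
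\end{itemize}

\section{Consumers and Transport Paths}

\subsection{Consumer's Problem}

The model is that of \cite{XX}; see \cite{MWG} for the economic background.
Consumer $j$ has a continuous, concave, increasing utility function $u_j$ on
$\mathbb{R}_+^k$, a price vector $p_j\in\mathbb{R}_{++}^k$ and a wealth
$w_j>0$. She orders a bundle
\begin{equation}
\bar q_j\in\arg\max\{u_j(t): t\in\mathbb{R}_+^k,\ p_j\cdot t\leq w_j\}.
\label{demand}
\end{equation}
Her expenditure function is
$e_j(p_j,c)=\min\{p_j\cdot t: t\in\mathbb{R}_+^k,\ u_j(t)\geq c\}$. The
following two conditions are assumed only where stated.

\begin{itemize}
\item[(H)] Each $u_j$ is homogeneous of some degree $\beta_j>0$, and
$u_j^{1/\beta_j}$ is concave, with strict inequality for proper convex
combinations of non-collinear vectors.
\item[(D)] Each $u_j$ is differentiable at $\bar q_j$, and
$\nabla u_j(\bar q_j)\in\mathbb{R}_{++}^k$.
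\end{itemize}

\subsection{Transport Paths and Exchanges}

The sources $x_1,\dots,x_k$ and the consumers $y_1,\dots,y_\ell$ are distinct
points, with positive masses $m_i=\sum_j\bar q_{ij}$ and
$n_j=\sum_i\bar q_{ij}$. A \textit{transport path} is a finite directed graph
$G$ without isolated vertices, having these points among its vertices, with
edge weights $w(e)>0$ that satisfy the \textit{balance equation}: outflow minus
inflow is $m_i$ at $x_i$, is $-n_j$ at $y_j$, and is zero elsewhere. As in
\cite{XX}, there is at most one directed curve (that is, directed walk) from
$x_i$ to $y_j$. When it exists we call it the \textit{route} $g_{ij}$, and
identify it with the sum of its edges.

A \textit{plan} is a nonnegative $k\times\ell$ matrix $q$ with row sums $m_i$
and column sums $n_j$. It is \textit{compatible} with $G$ if
\begin{equation}
q_{ij}=0\text{ when }g_{ij}\text{ does not exist},\qquad
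\sum_{g_{ij}\ni e}q_{ij}=w(e)\text{ for every edge }e. \label{compatible}
\end{equation}
Let $K$ be the set of compatible plans. We always assume that $\bar q\in K$.

Since $w>0$, every edge, and hence every vertex, lies on a route. Two directed
curves from $x_i$ to one vertex would thus extend to two curves from $x_i$ to
one consumer. It follows that $G$ has no directed cycle, and that the vertices
and edges reachable from $x_i$ form a tree $\Gamma_i$ directed away from $x_i$.

\begin{definition}
\label{exchange}An \textit{exchange} is a real $k\times\ell$ matrix $h$ such
that $h_{ij}=0$ when $g_{ij}$ does not exist, and $\sum h_{ij}g_{ij}=0$. The
exchanges form a vector space $L$.
\end{definition}

Taking the boundary of $\sum h_{ij}g_{ij}$ shows that all row and column sums
of an exchange vanish. Therefore
\begin{equation}
K=(\bar q+L)\cap\mathbb{R}_+^{k\ell}. \label{KL}
\end{equation}

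\begin{example}
\label{swap}Say that $G$ has a \textit{crossing} if two routes $g_{i_1j_2}$ and
$g_{i_2j_1}$ with $i_1\neq i_2$ and $j_1\neq j_2$ share a vertex. Switching
their tails at that vertex gives curves from $x_{i_1}$ to $y_{j_1}$ and from
$x_{i_2}$ to $y_{j_2}$, so
$g_{i_1j_2}+g_{i_2j_1}=g_{i_1j_1}+g_{i_2j_2}$. Hence the matrix with entries
$1$ at $(i_1,j_2),(i_2,j_1)$, entries $-1$ at $(i_1,j_1),(i_2,j_2)$, and zeros
elsewhere is an exchange.
\end{example}

\subsection{Exchange Value}

A plan $q\in K$ is \textit{feasible} if $u_j(q_j)\geq u_j(\bar q_j)$ for all
$j$. With $\mathcal{F}_G$ denoting the set of feasible plans, the exchange
value is
\begin{equation}
\mathcal{V}(G)=\max_{q\in\mathcal{F}_G}\sum_{j=1}^{\ell}
\bigl[e_j(p_j,u_j(q_j))-e_j(p_j,u_j(\bar q_j))\bigr]. \label{value}
\end{equation}

\begin{lemma}
\label{gain}If $q$ is feasible and $u_j(q_j)>u_j(\bar q_j)$ for some $j$, then
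$\mathcal{V}(G)>0$.
\end{lemma}

\begin{proof}
Each term in (\ref{value}) is nonnegative, as $e_j(p_j,\cdot)$ is
nondecreasing. By (\ref{demand}), any bundle better than $\bar q_j$ costs more
than $w_j$. So for the given $j$,
\begin{equation*}
e_j(p_j,u_j(q_j))>w_j\geq p_j\cdot\bar q_j\geq e_j(p_j,u_j(\bar q_j)).\qedhere
\end{equation*}
\end{proof}

\section{Criteria For A Positive Exchange Value}

\subsection{Transport Structures and Compatible Plans}

The \textit{exits} of a vertex $v$ are the edges leaving $v$ and, if $v=y_j$,
one more exit $d_j$ of weight $w(d_j)=n_j$. This exit stands for delivery to
consumer $j$, and is used by the routes that end at $y_j$. Let $s(v)$ be the
number of exits of $v$, and let $r(v)$ be the number of goods $i$ with
$v\in\Gamma_i$. Both are at least $1$.

\begin{theorem}
\label{dimension}We have
\begin{equation*}
\dim K=\sum_{v\in V(G)}(r(v)-1)(s(v)-1)=N(G)+\chi(G)-(k+\ell).
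\end{equation*}
A plan $q\in K$ is in the relative interior of $K$ if and only if $q_{ij}>0$
for every route $g_{ij}$.
\end{theorem}

\begin{proof}
At each vertex $v$, record how much of good $i$ leaves by exit $f$ in an
$r(v)\times s(v)$ table $(t_{if})$, subject to the margins
\begin{equation}
\sum_i t_{if}=w(f),\qquad
\sum_f t_{if}=
\begin{cases}
m_i & \text{if }v=x_i,\\
t_{ie} & \text{if }e\text{ is the edge of }\Gamma_i\text{ entering }v.
\end{cases}
\label{tables}
\end{equation}
A plan $q\in K$ gives a nonnegative solution of (\ref{tables}), namely
$t_{if}=\sum_{j:\,g_{ij}\text{ uses }f}q_{ij}$. Conversely, given a nonnegative
solution, put $q_{ij}=t_{id_j}$ for each route and $q_{ij}=0$ otherwise. Adding
the row equations of good $i$ over the part of the tree $\Gamma_i$ beyond $f$
recovers the formula for $t_{if}$. The column equations then give
(\ref{compatible}), so $q\in K$ by (\ref{KL}). Thus $K$ is linearly isomorphic
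to the set of nonnegative solutions.

Order the vertices so that all edges point forward, and fill in the tables in
this order. When we come to $v$, its row sums are already known. They are the
entries in the columns of the edges entering $v$, together with $m_i$ if
$v=x_i$. By the balance equation, they have the same total as the column sums
at $v$. So the entries outside the last row and column can be chosen freely,
and they determine the others. Hence the real solutions of (\ref{tables}) form
an affine space of dimension $\sum_v(r(v)-1)(s(v)-1)$.

One solution is strictly positive: at each vertex in turn, let every entry be
its row sum times its column sum, divided by the total. The nonnegative
solutions therefore have full dimension in this affine space, and their
relative interior consists of the strictly positive solutions. These correspond
to the plans that are positive on every route.

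Finally, we count the cells $(i,f)$ of all the tables. Those in which $f$ is a
delivery correspond to the $N(G)$ routes. The others appear on the right of
(\ref{tables}), one for each row except the $k$ rows with $v=x_i$. So
$\sum rs=N(G)+\sum r-k$. Since $\sum s=|E(G)|+\ell$,
\begin{equation*}
\sum(r-1)(s-1)=N(G)-k-(|E(G)|+\ell)+|V(G)|.\qedhere
\end{equation*}
\end{proof}

The next corollary contains \cite[Proposition 3.3]{XX} and its converse. It
shows that (A) and (B) ask the same thing of the graph.

\begin{corollary}
\label{crossing}We have $\dim L=N(G)+\chi(G)-(k+\ell)$, and this number is
positive if and only if $G$ has a crossing.
\end{corollary}

\begin{proof}
Some plan in $K$ is positive on every route, so $\dim L=\dim K$ by (\ref{KL}).
If this number is positive, some vertex is reached by two goods and has two
exits. The exits lead to different consumers, because routes are unique, and
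this gives a crossing. The converse is Example \ref{swap}.
\end{proof}

\subsection{Preferences and Improving Exchanges}

Call $\bar q$ \textit{interior} if it is positive on every route. By Theorem
\ref{dimension}, this is the hypothesis on $\bar q$ in (A). In this case
$\bar q+\epsilon h\in K$ for each $h\in L$ and all small $|\epsilon|$, and the
one-sided directional derivatives $u_j'(\bar q_j;h_j)$ exist by concavity. We
call a nonzero exchange $h$ \textit{improving} if $u_j'(\bar q_j;h_j)>0$
whenever $h_j\neq 0$.

\begin{proposition}
\label{criterion}Suppose $\bar q$ is interior. If there is an improving
exchange, then $\mathcal{V}(G)>0$. Under (H), the converse also holds.
\end{proposition}

\begin{proof}
If $h$ is improving, apply Lemma \ref{gain} to $\bar q+\epsilon h$ for small
$\epsilon>0$.

Conversely, if $\mathcal{V}(G)>0$, there is a feasible $q\neq\bar q$. Put
$h=q-\bar q$. If $h_j\neq 0$, the vectors $q_j$ and $\bar q_j$ are distinct and
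have the same sum $n_j>0$, so they are not collinear. Since
$u_j(q_j)\geq u_j(\bar q_j)$, condition (H) gives
$u_j(\bar q_j+h_j/2)>u_j(\bar q_j)$. By concavity, $u_j'(\bar q_j;h_j)>0$.
\end{proof}

\subsection{Prices and Improving Exchanges}

\begin{lemma}
\label{foc}Suppose (D) holds and $\bar q$ is interior. A nonzero exchange $h$
is improving if and only if
\begin{equation}
p_j\cdot h_j>0\quad\text{whenever }h_j\neq 0. \label{profit}
\end{equation}
\end{lemma}

\begin{proof}
Let $c=(p_j\cdot h_j)/(p_j\cdot\bar q_j)$ and $z=h_j-c\bar q_j$. Then
$p_j\cdot z=0$, and $z$ vanishes wherever $\bar q_j$ does. So
$\bar q_j\pm\epsilon z$ are admissible in (\ref{demand}) for small $\epsilon$,
which forces $\nabla u_j(\bar q_j)\cdot z=0$. Thus
$u_j'(\bar q_j;h_j)=c\,\nabla u_j(\bar q_j)\cdot\bar q_j$ has the sign of
$p_j\cdot h_j$.
\end{proof}

\begin{theorem}
\label{price}Statement (B) holds.
\end{theorem}

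\begin{proof}
The exchange $h$ of Example \ref{swap} has two nonzero columns, and
\begin{equation*}
p_{j_1}\cdot h_{j_1}=p_{i_2j_1}-p_{i_1j_1}>0,\qquad
p_{j_2}\cdot h_{j_2}=p_{i_1j_2}-p_{i_2j_2}>0.
\end{equation*}
Apply Lemma \ref{foc} and the first part of Proposition \ref{criterion}.
\end{proof}

We can now say what the inequality in (A) does imply. Let $P(G)$ be the set of
$p\in\mathbb{R}_{++}^{k\ell}$ for which some nonzero exchange satisfies
(\ref{profit}). It depends only on the directed graph with its sources and
consumers, and not on the weights or the utility functions.

\begin{theorem}
\label{corrected}Suppose (H) and (D) hold and $\bar q$ is interior. Then
$\mathcal{V}(G)>0$ if and only if $p\in P(G)$. The set $P(G)$ is open, and it
is
\begin{enumerate}
\item nonempty if and only if $k+\ell<N(G)+\chi(G)$;
\item dense in $\mathbb{R}_{++}^{k\ell}$ if $k+2\ell\leq N(G)+\chi(G)$.
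\end{enumerate}
\end{theorem}

\begin{proof}
The equivalence is Proposition \ref{criterion} with Lemma \ref{foc}, and
$P(G)$ is open because (\ref{profit}) is strict. Note that if a nonzero
exchange $h$ satisfies $p_j\cdot h_j\geq 0$ for all $j$, then
$p+\epsilon h\in P(G)$ for small $\epsilon>0$, since
$(p_j+\epsilon h_j)\cdot h_j\geq\epsilon|h_j|^2$.

By Corollary \ref{crossing}, the inequality in (1) says that $L\neq 0$. This is
clearly necessary. It is sufficient because, when all prices equal $1$, every
exchange has $p_j\cdot h_j=0$ for all $j$.

The inequality in (2) says that $\dim L\geq\ell$. For any $p$, the $\ell-1$
equations $p_j\cdot h_j=0$, $j<\ell$, then have a nonzero solution $h\in L$.
Replacing $h$ by $-h$ if necessary gives $p_\ell\cdot h_\ell\geq 0$.
\end{proof}

\begin{example}
\label{realize}Every price matrix occurs with any given $G$ and $\bar q$.
Indeed, take $0<\eta<\min p_{ij}$ and, with $|\cdot|$ the Euclidean norm, put
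\begin{equation*}
u_j(t)=p_j\cdot t-\eta\left(|t|-\frac{t\cdot\bar q_j}{|\bar q_j|}\right),
\qquad w_j=p_j\cdot\bar q_j.
\end{equation*}
These functions are increasing. They satisfy (H) with $\beta_j=1$, by the
triangle inequality, and (D) with $\nabla u_j(\bar q_j)=p_j$. Also
$u_j(t)\leq p_j\cdot t$ with equality at $\bar q_j$, so (\ref{demand}) holds.
The matrix with all prices equal to $1$ is never in $P(G)$. Hence, for every
pair $(G,\bar q)$ allowed in (A), there is an economy in which (A) fails.
\end{example}

\begin{example}
The bound in Theorem \ref{corrected}(2) cannot be lowered by one. Join $k=2$
sources to $\ell\geq 2$ consumers through a single hub, so that
$N(G)+\chi(G)=k+2\ell-1$. An exchange has columns $h_j=\tau_j(-1,1)$ with
$\sum\tau_j=0$, and some $\tau_j$ is negative unless $h=0$. So $P(G)$ misses
the open set where $p_{2j}>p_{1j}$ for all $j$. In particular, (A) is not
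rescued by assuming that the prices are generic.
\end{example}

\begin{remark}
The uniqueness of routes must be understood as in Section 2. If only curves
without repeated vertices were required to be unique, directed cycles would be
allowed, and both (B) and (\ref{dim}) would fail. On the directed cycle
$x_1y_1x_2y_2$, the weights determine the plan, although $g_{12}$ meets
$g_{21}$. On the directed cycle $x_1y_1x_2y_2x_3y_3$, let $\bar q$ use only the
three routes with five edges. No other plan gives as large a value of
$\sum_e w(e)$, so $K$ is a point, while the right side of (\ref{dim}) is $3$.
\end{remark}

In summary, the graph determines how many independent exchanges there are, with
each vertex contributing $(r-1)(s-1)$. Whether one of them benefits the
consumers is a separate question, which for an interior plan under (H) and (D)
is settled by the price inequalities (\ref{profit}).

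\begin{thebibliography}{99}

\bibitem{book} M. Bernot, V. Caselles and J.-M. Morel, \textit{Optimal
Transportation Networks: Models and Theory}, Lecture Notes in Mathematics 1955,
Springer, 2009.

\bibitem{gilbert} E. N. Gilbert, Minimum cost communication networks,
\textit{Bell System Tech. J.} 46 (1967), 2209--2227.

\bibitem{MWG} A. Mas-Colell, M. D. Whinston and J. R. Green,
\textit{Microeconomic Theory}, Oxford University Press, 1995.

\bibitem{MM} K. M\'esz\'aros and A. H. Morales, Flow polytopes of signed graphs
and the Kostant partition function, \textit{Int. Math. Res. Not.} (2015),
830--871.

\bibitem{NTSS} B. Neyshabur, R. Tomioka, R. Salakhutdinov and N. Srebro,
Data-dependent path normalization in neural networks, arXiv:1511.06747.

\bibitem{SG} P. Stock and R. Gribonval, An embedding of ReLU networks and an
analysis of their identifiability, arXiv:2107.09370.

\bibitem{V} M. Verbockhaven, Rank and computation of the pathlifting Jacobian
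of a DAG ReLU network, arXiv:2609.18682.

\bibitem{xia} Q. Xia, Optimal paths related to transport problems,
\textit{Commun. Contemp. Math.} 5 (2003), 251--279.

\bibitem{XS} Q. Xia and H. Sun, Map-compatible decomposition of transport
paths, arXiv:2310.03825.

\bibitem{XX} Q. Xia and S. Xu, The exchange value embedded in a transport
system, \textit{Appl. Math. Optim.} 62 (2010), 229--252; arXiv:1001.5232.

\end{thebibliography}

\end{document}
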